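# A SHARP NOISE THRESHOLD FOR QUANTUM SPECTRAL FORMULA NETWORKS, WITH OR WITHOUT COHERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum spectral formula networks (QSFN) compose univariate circuits along a tree and keep only the Pauli-Z expectation of each output qubit. Noise attenuates these expectations, and rescaling a compiled product makes its normalization exponential. We ask whether redesigning the tree avoids this cost, and whether the discarded coherences would help. Let every composition be followed by a depolarizing channel that contracts the Bloch vector by $\kappa$. For every arity we prove a sharp transition. Above a critical $\kappa$, all bounded continuous functions can be approximated at one fixed normalization, and noiseless QSFNs can be recompiled with polynomial overhead. Below it, noisy trees of any size need exponential normalization to approximate a $d$-fold product, or the QSFN separation family, at fixed error. For binary rules and for every odd arity, we prove that arbitrary quantum channels have exactly the same threshold as Z-compatible rules. The tolerable depolarizing probability is $(3-\sqrt7)/2\approx17.7\%$ for two inputs and $1/3$ for three.

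## 1 INTRODUCTION

A quantum approximant is useful only if its output can be measured. A circuit that represents a target as $\Lambda\langle Z\rangle$ needs on the order of $\Lambda^2$ shots, so the normalization $\Lambda$ matters as much as the gate count. The QSFN architecture (Anonymous, 2026) attains $\Lambda=1$ on products and on a family $F_d$ whose Fourier expansion is exponentially long. Appendix F.4 of that work observes that noise destroys this property. A compiled product of $d$ factors is attenuated by $\kappa^{d-1}$ when each multiplication contracts $Z$ by $\kappa$.

That calculation concerns one tree, and it leaves two remedies open. A different tree could regenerate the signal as it is attenuated. The composition rules could also use the $X$ and $Y$ components that the signed-Z interface ignores, for example to tell a parent whether its grandchildren agreed. How much noise can a formula network absorb at bounded normalization, and does Z-compatibility lower that amount?

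We show that redesign works up to a sharp threshold, beyond which exponential normalization is unavoidable. For the binary rules used by the QSFN compiler, and for every odd arity, coherence does not move the threshold.

### 1.1 Related Work

Reliable computation with noisy Boolean gates goes back to von Neumann (1956) and, for limits on formulas, to Pippenger (1988). Exact formula thresholds are known for fan-in three (Hajek & Weller, 1991), all odd fan-ins (Evans & Schulman, 2003), and fan-in two (Evans & Pippenger, 1998; Unger, 2008). The constants in Theorem 1 are theirs. What is new is that they bind arbitrary quantum channels. Our invariant polygon plays the role of Unger's potential function. The classical impossibility proofs follow one variable through about $\log d$ layers, which gives at best an inverse-polynomial bound on the output bias. Our bound is exponential.

Shutty et al. (2020) show that amplification is equivalent to reliable computation for mixtures of classical circuits. This is the antecedent of our gain criterion. Tan et al. (2023) show that larger classical alphabets raise denoising thresholds, so a larger state space can matter.

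Cosentino et al. (2013) dequantize noiseless read-once quantum formulas, whereas our variables may be read arbitrarily often. Kempe et al. (2008) bound the noise tolerated by quantum circuits, without a matching construction. Yadavalli & Marvian (2023) study noisy quantum trees in which information flows from the root to the leaves. Gonon et al. (2026) give approximation bounds for a noisy quantum neural network. We know of no earlier exact threshold for quantum formulas.

Two techniques are borrowed. Simulating a state and its derivative by a classical coin comes from quantum estimation (Matsumoto, 2005; Demkowicz-Dobrzański et al., 2012). Passing from real contraction to a complex neighborhood is familiar from work on zeros of partition functions (Peters & Regts, 2019).

### 1.2 Contributions

- We determine the threshold for trees of arbitrary channels with arity two or any odd arity, and show that it equals the Z-compatible threshold (Theorem 1).
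- For weaker noise, we prove universal approximation at a normalization independent of dimension and accuracy, with a polynomial-size compiler (Theorem 2).
- For stronger noise, we prove exponential normalization lower bounds that hold for every size and every choice of leaves (Theorem 3). To our knowledge, the underlying correlation bound is new even for classical noisy formulas.

## 2 NOISY APPROXIMATION TASKS

**Networks.** A network of arity $r\ge2$ is a finite rooted tree with one qubit on each edge. Each leaf independently prepares a state that depends on one input coordinate. An internal vertex applies a *rule*, which is a channel from its at most $r$ children to one qubit. In a *$\kappa$-noisy* network, every rule is followed by
$$\rho\longmapsto\kappa\rho+(1-\kappa)I/2,\qquad 0<\kappa<1,\tag{1}$$
where $\kappa$ is known to the designer.

We identify states with Bloch vectors in the unit ball $\mathbb B\subset\mathbb R^3$. On independent children, a rule is a map $\Phi:\mathbb B^r\to\mathbb B$ that is affine in each argument, and the vertex outputs $\kappa\Phi$. A network $\mathcal N$ with root Z expectation $z_{\mathcal N}$ represents the function $\Lambda z_{\mathcal N}$.

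**Two rule classes.** The class $\mathsf Q$ contains all channels. The class $\mathsf Z$ contains those that measure every child in the Z basis and prepare a diagonal state. On Z expectations, $\mathsf Z$ consists of the multiaffine maps $[-1,1]^r\to[-1,1]$, which are the QSFN rules. For this class only the contraction of $Z$ in Equation 1 matters. Boolean formulas whose gates fail with probability $(1-\kappa)/2$ are a special case.

**Leaves and size.** A degree-$p$ spectral leaf has Z expectation $q(t_j)$, where $q$ is a degree-$p$ polynomial bounded by one on $[-1,1]$. For phase inputs, $t_j=\cos x_j$. Size charges such a leaf $p+1$ and each internal vertex one. Our lower bounds allow arbitrary measurable noiseless leaves. Our constructions use leaves of degree at most one and amplitude at most $\kappa$, so they also work when the leaves are noisy.

**Targets.** We consider continuous functions on $[-1,1]^d$, the product $\prod_jt_j$, and the separation family of Anonymous (2026),
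$$F_d(x)=\prod_{j=1}^{d/2}\mathsf N\big(\phi_d(x_{2j-1}),\phi_d(x_{2j})\big),\qquad \mathsf N(u,v)=\frac{1+u+v-uv}{2}.\tag{2}$$
We use the following facts from its Appendix D, all for the uniform measure on the torus. The cosine polynomial $\phi_d$ has mean zero and $|\phi_d|\le1$. Also $\|F_d\|_2^2\ge3/4$, and $F_d$ has a noiseless unit-scale QSFN of size $O(d^2)$.

## 3 NOISY QUANTUM SPECTRAL FORMULA NETWORKS

### 3.1 Gain of noisy composition

An *open tree* has ports in place of leaves, and a single port counts as an open tree. Port $i$ emits $\kappa(y_i+uv_i)$, where $|y_i|,|v_i|\le1/2$ and $u\in[-1,1]$ is a common parameter. Let $R(u)$ be the root Bloch vector. For a fixed arity and rule class, define
$$\Gamma(\kappa)=\sup|R'(0)|,\qquad \kappa_c=\inf\{\kappa:\Gamma(\kappa)=\infty\},\tag{3}$$
where the supremum is over all $\kappa$-noisy open trees and all port data. Extra depolarization can be absorbed into rules and ports, so $\Gamma$ is nondecreasing.

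**Theorem 1 (Coherence-independent threshold).** *For $r=2$ and every odd $r\ge3$, the classes $\mathsf Z$ and $\mathsf Q$ have the same critical value $\kappa_c=\kappa_r$, where*
$$\kappa_2=\frac{\sqrt7-1}{2},\qquad \kappa_r=\frac{2^{r-1}}{r\binom{r-1}{(r-1)/2}}\quad(r\text{ odd}).\tag{4}$$

The proof simulates each qubit, together with its derivative, by a mixture of classical coins, and shows that every noisy channel preserves such a simulation. One fair coin suffices for odd arity. Binary rules need five coins and the Euclidean geometry of the Bloch ball. Section 4 gives the required inequalities, and Appendix A gives the proof.

For even $r\ge4$, monotonicity in the arity places both critical values in $[\kappa_{r+1},\kappa_{r-1}]$. The next two theorems hold for every $r\ge2$ and for either class.

### 3.2 Noise-tolerant compilation

Replicating a subtree and taking a majority does not protect an expectation value. The replicas output independent random bits, so majority changes $z$ into $(3z-z^3)/2$. A different compiler is needed.

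**Theorem 2 (Universal approximation at bounded normalization).** *Let $\kappa>\kappa_c$. There is a constant $\Lambda_*$, depending only on $\kappa$, $r$, and the rule class, with the following properties for all $d$ and $0<\epsilon<1/2$.*

1. *Every continuous $f:[-1,1]^d\to[-1,1]$ has a $\kappa$-noisy network with $\|f-\Lambda_*z_{\mathcal N}\|_\infty\le\epsilon$.*
2. *If $f$ is the normalized output of a noiseless QSFN of size $S$ and bounded arity, the network can have size $(S/\epsilon)^{O(1)}$.*

In particular, products and $F_d$ have noisy networks of polynomial size and constant normalization. The compiler freezes the randomness of the original tree, evaluates the resulting Boolean formulas reliably, and converts their average back into an expectation (Appendix B). The exponent depends on $\kappa$ and the arities, and we have not optimized it.

### 3.3 Fixed-error normalization separations

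**Theorem 3 (Exponential normalization).** *Let $\kappa<\kappa_c$. There is $\gamma\in(0,1)$, depending only on $\kappa$, $r$, and the rule class, such that the following holds for every $\kappa$-noisy network. Let the coordinates $x_j$, $j\in J$, be independent, and fix the others. If $|h_j|\le1$ and $\mathbb Eh_j(x_j)=0$, then*
$$\Big|\mathbb E\Big[z_{\mathcal N}(x)\prod_{j\in J}h_j(x_j)\Big]\Big|\le2\gamma^{|J|}.\tag{5}$$
*Consequently,*
$$\Big\|\prod_jt_j-\Lambda z_{\mathcal N}\Big\|_\infty\le\frac12\ \Longrightarrow\ \Lambda\ge\frac{\gamma^{-d}}4,\qquad
\|F_d-\Lambda z_{\mathcal N}\|_2\le\frac12\ \Longrightarrow\ \Lambda\ge\frac17\Big(\frac2{1+\gamma}\Big)^{d/2}.\tag{6}$$

Appendix C shows that the output stays bounded when all leaves are perturbed within a complex neighborhood of fixed radius. Each coordinate then contributes one factor $\gamma$.

On Boolean inputs, the three theorems determine the noise threshold of quantum formulas with arity two or odd arity. For $\kappa>\kappa_r$, every Boolean function is computable with constant bias. For $\kappa<\kappa_r$, every formula has correlation at most $2\gamma^d$ with parity.

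## 4 A FINITE CERTIFICATE FOR BINARY RULES

In this section $\kappa=\kappa_2$. Set
$$a=\frac{\sqrt7-2}3=0.215250\ldots,\qquad b=0.47,\qquad\text{so that}\qquad \kappa=\frac1{1+a}=\frac{1+3a}2.$$
Define
$$\tau_0=1-2a-b,\quad\tau_1=a+b,\quad\tau_2=c_2=1+b,\qquad c_j=1-a^2+a\tau_j\quad(j=0,1).$$
Numerically, $\tau_0\approx0.09950$, $\tau_1\approx0.68525$, $c_0\approx0.97508$, and $c_1\approx1.10117$. The polygon
$$P=\{(z,\dot z):|\dot z\pm\tau_jz|\le c_j\text{ for }j=0,1,2\}\tag{7}$$
has vertices $(\pm1,0)$ and $(z,\pm w_z)$ for $z\in V=\{0,\pm a,\pm b\}$. Here $w_0=c_0$, and $w_z=1-z^2$ for $z\ne0$.

For $z\in V$, define the mean-zero *coin*
$$X_z=\begin{cases}\ \ \,w_z/(1+z)&\text{with probability }(1+z)/2,\\-w_z/(1-z)&\text{with probability }(1-z)/2.\end{cases}\tag{8}$$

**Proposition 4 (Five-coin certificate).** *Let $X=X_z+X_{z'}$ be a sum of two independent coins, with $z,z'\in V$. Then $\kappa\,\mathbb E|X\pm\tau_2|\le c_2$. For $j\in\{0,1\}$ and either choice of $Y=X\pm\tau_j$, there is a positive function $g$ of $X$ with*
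$$\kappa^2\,\mathbb Eg\;\mathbb E[1/g]\le1,\qquad \kappa^2\,\mathbb Eg\;\mathbb E[Y^2/g]\le c_j^2.\tag{9}$$

*Proof.* Since $X_{-z}$ is distributed as $-X_z$, nine pairs cover all cases. Except in the starred entry of Table 1, take
$$g=\max\{|Y|,\ \|Y\|_\infty/3.6\}.$$
The Kantorovich inequality states that $\mathbb Eg\,\mathbb E[1/g]\le(1+M)^2/(4M)$ whenever $\max g/\min g\le M$. With $M=3.6$, this is less than $1.47<\kappa^{-2}=1.4768\ldots$.

In the starred entry, take $g=|Y|$. Its values are $1.47$, $0.53$, and $2.53$, and $\mathbb Eg\,\mathbb E[1/g]<1.185\cdot1.212<1.44$. Thus the first inequality in Equation 9 always holds.

By the arithmetic–geometric mean inequality, the second follows from $L\le c_j/\kappa$, where $L=\frac12\mathbb E[g+Y^2/g]$.

**Table 1:** Values of $L$ for $Y=X+\tau$, and the larger of the two values $\mathbb E|X\pm\tau_2|$, to three decimals. An equals sign marks exact equality with the bound. Every other entry is below its bound by more than $0.01$.

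| $(z,z')$ | $\tau=-\tau_0$ | $\tau=\tau_0$ | $\tau=-\tau_1$ | $\tau=\tau_1$ | $\pm\tau_2$ |
|---|---|---|---|---|---|
| $(0,0)$ | 1.122 | 1.122 | 1.318 | 1.318 | 1.710 |
| $(0,a)$ | 1.151 | 1.126 | = | 1.291 | 1.753 |
| $(0,b)$ | 1.141 | 1.113 | 1.288 | 1.212 | 1.728 |
| $(a,a)$ | =* | 1.170 | = | 1.275 | 1.766 |
| $(a,b)$ | = | 1.169 | 1.270 | 1.226 | 1.723 |
| $(b,b)$ | 1.137 | 1.153 | 1.197 | 1.243 | 1.676 |
| $(-a,a)$ | 1.111 | 1.111 | 1.313 | 1.313 | 1.723 |
| $(-a,b)$ | 1.087 | 1.055 | 1.297 | 1.215 | 1.723 |
| $(-b,b)$ | 0.962 | 0.962 | 1.199 | 1.199 | 1.676 |
| **Bound $c_j/\kappa$** | **1.185** | **1.185** | **1.338** | **1.338** | **1.786** |

It remains to prove the four equalities. In the three unstarred cases, $\max|Y|/\min|Y|<3.55$. Hence $g=|Y|$ and $L=\mathbb E|Y|$ in all four.

Each case has the form $Y=X_a+X_z-\tau_j$, with $z\in\{a,b\}$ for $j=0$ and $z\in\{0,a\}$ for $j=1$. In each, $w_z+\tau_{1-j}z=c_{1-j}$, and $Y$ is positive exactly when both coins are positive. Using $\mathbb E|Y|=2\mathbb EY_++\tau_j$ and $\tau_0+\tau_1=1-a$, we obtain
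$$\kappa\,\mathbb E|Y|=\frac{(1+z)\tau_{1-j}+w_z}2+\frac{1+3a}2\tau_j=\frac{c_{1-j}+1-a+3a\tau_j}2=c_j.\qquad\square$$

## 5 CONCLUSIONS

The exponential attenuation of a compiled QSFN product can be removed when $\kappa>\kappa_c$, and no tree can remove it when $\kappa<\kappa_c$. For binary and odd arities, the signed-Z interface tolerates as much depolarizing noise as any one-qubit interface. Tolerating more requires leaving the model, for example through wider edges or noiseless classical processing of intermediate measurements.

We have not determined the normalization at $\kappa=\kappa_c$, or whether the two rule classes share a threshold for even $r\ge4$.

## REPRODUCIBILITY STATEMENT

The only numerical step is Proposition 4. Each entry of Table 1 is a sum of at most four terms specified by Equation 8. The entries were evaluated by direct arithmetic and have not been machine-checked.

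## A COIN SIMULATION AND THE THRESHOLD

Since $\mathsf Z\subset\mathsf Q$, Theorem 1 follows from two statements: the class $\mathsf Z$ has infinite gain for $\kappa>\kappa_r$, and the class $\mathsf Q$ has finite gain at $\kappa_r$.

### A.1 Infinite gain

We use the classical amplifiers. For odd $r$, let $S_r$ be a sum of $r$ fair signs, so that $\mathbb E|S_r|=1/\kappa_r$. On inputs with a common expectation, noisy majority fixes $0$ and has derivative $\kappa\,\mathbb E|S_r|$ there. This exceeds one when $\kappa>\kappa_r$.

For $r=2$, use the rule $\mathsf N(-u,-v)$. On equal inputs it acts as $z\mapsto\kappa[1-(1+z)^2/2]$, which has a fixed point in $(0,\kappa/2)$. The derivative there has magnitude $\sqrt{1+2\kappa+2\kappa^2}-1$. This exceeds one exactly when $\kappa>\kappa_2$.

In both cases, complete trees with ports at the fixed point have gain exponential in their height.

### A.2 Simulation by coins

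Attach to each edge of an open tree its Bloch vector $y$ and its derivative $v$ at $u=0$. A vertex acts on these pairs by
$$(y_i,v_i)_{i\le r}\longmapsto\kappa\Big(\Phi(y_1,\dots,y_r),\ \sum_iD_i\Phi(y_1,\dots,y_r)[v_i]\Big).\tag{10}$$
This map is affine in each pair $(y_i,v_i)$. By adding ignored inputs, we may assume that every rule has exactly $r$ of them.

For a mean-zero variable $X$ on a finite probability space, let
$$\mathcal K(X)=\{(\mathbb En,\ \mathbb E[Xn]):n\text{ is a }\mathbb B\text{-valued function on that space}\}.$$
Suppose that $(y_i,v_i)\in\mathcal K(X_i)$, with witnesses $n_i$. On the product space, put $n=\Phi(n_1,\dots,n_r)$. Multiaffinity and $\mathbb EX_i=0$ show that the output of Equation 10 is
$$(y,v)=\kappa\,(\mathbb En,\ \mathbb E[Xn]),\qquad X=\sum_iX_i,\quad|n|\le1.\tag{11}$$

### A.3 Odd arity

Take $\kappa=\kappa_r$. For a fair sign, the set $\mathcal K$ is $K=\{(y,v):|y\pm v|\le1\}$. It contains every port. If all children of a vertex lie in $K$, Equation 11 gives
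$$|y\pm v|\le\kappa_r\,\mathbb E|1\pm S_r|=\kappa_r\,\mathbb E|S_r|=1.$$
The middle equality holds because $S_r$ is symmetric and $|S_r|\ge1$. Hence the root lies in $K$, and $\Gamma(\kappa_r)\le1$.

### A.4 Binary arity

Take $\kappa=\kappa_2$ and
$$K=\operatorname{conv}\bigcup_{z\in V}\mathcal K(X_z).$$
This set is bounded. It contains $(y,c_0v)$ whenever $|y|,|v|\le1/2$, as witnessed by $X_0$ and $n=y\pm v$. Derivatives propagate linearly, so it suffices to show that Equation 10 preserves $K$.

Because that map is affine in each pair, we may assume that the children lie in $\mathcal K(X_{z_1})$ and $\mathcal K(X_{z_2})$. The output $(y,v)$ is then given by Equation 11 with $X=X_{z_1}+X_{z_2}$.

**Chord coordinates.** Choose orthonormal vectors $e,e'$ such that $v$ is a multiple of $e$ and $y$ lies in their span. Put $\omega=y\cdot e'$ and $s=\sqrt{1-\omega^2}$. Then $s>0$, because $|y|\le\kappa$. Define $(z,\dot z)$ by
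$$(y,v)=(\omega e'+sze,\ s\dot ze).\tag{12}$$

Regard the right side as an affine function of $(z,\dot z)$, and let $n_\pm=\omega e'\pm se\in\mathbb B$. This function sends every vertex of $P$ into $K$:

- The image of $(\zeta,w_\zeta)$ is witnessed by $X_\zeta$, with $n_+$ on its positive outcome and $n_-$ on its negative outcome.
- The image of $(\zeta,-w_\zeta)$ is witnessed by $X_{-\zeta}$, with $n_+$ and $n_-$ exchanged.
- The images of $(\pm1,0)$ have the constant witnesses $n_\pm$.

It therefore suffices to prove that $(z,\dot z)\in P$.

**The outer edges.** For $\tau=\pm\tau_2$, Proposition 4 gives $|v+\tau y|\le\kappa\,\mathbb E|X+\tau|\le\tau_2$. In chord coordinates this reads
$$s^2(\dot z+\tau z)^2+\tau_2^2\omega^2\le\tau_2^2.$$
Hence $|\dot z+\tau z|\le\tau_2=c_2$.

**The remaining edges.** Let $\tau=\pm\tau_j$ with $j\in\{0,1\}$. Take $g$ from Proposition 4 and put
$$\vartheta=\mathbb E[g\,(n\cdot e)^2]/\mathbb Eg.$$
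Since $(n\cdot e')^2\le1-(n\cdot e)^2$, Cauchy–Schwarz and the first inequality in Equation 9 give
$$\omega^2=\kappa^2(\mathbb E[n\cdot e'])^2\le\kappa^2\,\mathbb E[1/g]\;\mathbb Eg\;(1-\vartheta)\le1-\vartheta.$$
Thus $\vartheta\le s^2$. Cauchy–Schwarz and the second inequality in Equation 9 now give
$$s^2(\dot z+\tau z)^2=\kappa^2\big(\mathbb E[(X+\tau)\,n\cdot e]\big)^2\le\kappa^2\,\mathbb E[(X+\tau)^2/g]\;\vartheta\,\mathbb Eg\le s^2c_j^2.$$

All constraints in Equation 7 hold. Hence $K$ is invariant and $\Gamma(\kappa_2)<\infty$, which proves Theorem 1. $\square$

## B THE NOISE-TOLERANT COMPILER

We prove Theorem 2. A *signal* is the Z expectation of a subtree, and each use of a signal employs a fresh copy of that subtree. Constants are degree-zero leaves. A balanced tree of signed sums produces
$$\kappa^{\lceil\log_2m\rceil}\sum_{i=1}^m\lambda_iu_i\qquad\text{whenever }m\ge2\text{ and }\sum_i|\lambda_i|\le1.\tag{13}$$
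The prefactor is inverse-polynomial in $m$.

### B.1 A monotone amplifier

Since $\Gamma(\kappa)=\infty$, some open tree has $|R'(0)|>5/\kappa^2$. By adjusting its root rule, we may assume that $R'(0)$ points along $+Z$. For the class $\mathsf Z$, we may also assume that the port data lie on the Z axis.

Replace port $i$ by the unary rule that measures a signal and prepares $y_i\pm v_i$ according to the outcome. The resulting network maps a signal $u$ to a polynomial $A(u)$ with $A'(0)>5/\kappa^2$. Reversing every $v_i$ gives $A(-u)$. Thus
$$B(u)=\kappa[A(u)-A(-u)]/2$$
is available, odd, and satisfies $B'(0)>5/\kappa$. It is nonlinear, because $|B(1)|\le1$.

If its lowest nonzero nonlinear coefficient is positive, replace $B$ by $\kappa[4B(u/2)-B(u)]/5$. This multiplies the linear coefficient by $\kappa/5$ and reverses the sign of every coefficient of degree at least three. In either case, we now have $B'(0)>1$ and a negative lowest nonlinear coefficient.

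Put $h(u)=B(u)/u$. For a sufficiently small $\beta\in(0,\kappa]$, we have $h>1$, $h'<0$, and $B'>0$ on $(0,\beta]$. Define $H=B/h(\beta)$, absorbing the factor $1/h(\beta)<1$ into the root rule. Then $H$ is an odd increasing bijection of $[-\beta,\beta]$, with
$$H(u)>u\ \text{ on }(0,\beta),\qquad H'(0)>1,\qquad0<H'(\beta)<1.$$

By compactness, there is $c>0$ such that $H(u)\ge(1+c)u$ on $[0,\beta/2]$ and $\beta-H(u)\le(1-c)(\beta-u)$ on $[\beta/2,\beta]$. Hence, for $0<\delta,\eta\le1/2$, an iterate $H^n$ with $n=O(\log(1/\delta\eta))$ satisfies
$$|H^n(u)-\beta\operatorname{sgn}u|\le\eta\beta\qquad(\delta\le|u|\le\beta).\tag{14}$$
Applying it multiplies the size by $(1/\delta\eta)^{O(1)}$.

### B.2 Boolean formulas

From here on, every signal passed between stages lies in $[-\beta,\beta]$ on all inputs. A signal *encodes a sign $\sigma$ with accuracy $\eta$* if it is within $\eta\beta$ of $\beta\sigma$.

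For $|\theta|\le1$, apply Equation 14 to the leaf $\beta(t_j-\theta)/2$. The result encodes the threshold bit $\operatorname{sgn}(t_j-\theta)$ whenever $|t_j-\theta|\ge\delta$, at size polynomial in $1/\delta\eta$.

If $u_1,u_2$ encode bits with accuracy $1/4$, then $(u_1+u_2-\beta)/3$ has the sign of their AND and magnitude at least $\beta/6$. Equations 13 and 14 restore accuracy $1/4$ at a constant factor in size. Negation is absorbed into a root rule. A depth-$D$ formula over AND and NOT therefore costs a factor $2^{O(D)}$, and Equation 14 then gives any desired final accuracy.

### B.3 Writing the target as an average of bits

Choose $\Delta\in(0,1]$ so that $f$ changes by at most $\epsilon$ over $\ell_\infty$ distance $\Delta$. Let $M=\lceil d/\epsilon\rceil$, and consider the shifted grids $\Delta(\mathbb Z+k/M)$ for $k=1,\dots,M$.

Each coordinate $t_j$ is at distance less than $\Delta/(2M)$ from at most one grid. Call a grid *good* for $t$ if no coordinate is that close to it. All but an $\epsilon$ fraction of the grids are good.

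For each grid, choose a representative in each interval into which it divides $[-1,1]$. Let $t^{(k)}$ be the coordinatewise representative of $t$ in grid $k$.

Write $f(t)=\mathbb E_\xi\,\sigma_\xi(t)$ with $\sigma_\xi(t)\in\{\pm1\}$. For a general $f$, take $\sigma_\xi=\operatorname{sgn}(f-\xi)$ with $\xi$ uniform on $[-1,1]$. There are at most $M(4/\Delta)^d$ representative points. By Hoeffding's inequality and a union bound, some list of
$$O\big(\epsilon^{-2}[d\log(4/\Delta)+\log M]\big)$$
samples $\xi$ has empirical mean within $\epsilon$ of $f$ at all these points.

For each grid $k$ and each listed $\xi$, the sign $\sigma_\xi(t^{(k)})$ is a Boolean function of the threshold bits of that grid. By Appendix B.2, a network encodes it with accuracy $\epsilon$ whenever the grid is good. Averaging these networks with Equation 13 gives a signal $\alpha\beta\tilde f(t)$, where $\alpha$ is the known prefactor and
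$$|\tilde f|\le1,\qquad\|\tilde f-f\|_\infty\le5\epsilon.\tag{15}$$
Rounding, sampling, and encoding contribute $\epsilon$ each, and the bad grids contribute $2\epsilon$.

**Polynomial size.** Suppose that $f$ is the normalized output of a noiseless QSFN of size $S$. After discarding unused coordinates, $d\le S$. Each rule is 1-Lipschitz in each input, and Markov's inequality gives $|q'|\le p^2$ for a degree-$p$ leaf. We may therefore take $\Delta=\epsilon/S^2$.

In this case we use a different family $\sigma_\xi$. Give every vertex $v$ an independent uniform $\xi_v\in[-1,1]$. A leaf outputs $\operatorname{sgn}(q_v(t_j)-\xi_v)$. An internal vertex with rule $G_v$ outputs $\operatorname{sgn}(G_v(\text{child signs})-\xi_v)$. By independence and multiaffinity, the root sign has mean $f(t)$.

Almost surely, the sign of a degree-$p$ leaf changes at most $p$ times along the ordered representatives of each grid. Up to sign, it is thus a product of at most $p$ threshold bits. Hence $\sigma_\xi(t^{(k)})$ has a Boolean formula of size $O(S)$ over a fixed finite basis.

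Every such formula has an equivalent AND/NOT formula of depth $O(\log(2S))$ (Spira, 1971). Consequently, both $1/\alpha$ and the size of the network for Equation 15 are $(S/\epsilon)^{O(1)}$.

### B.4 Restoring a constant scale

It remains to remove $\alpha$. Let $m=\lceil1/\epsilon\rceil$ and $\ell_i=-1+2i/m$ for $0\le i\le m$. Using Equations 13 and 14, build signals $\beta\sigma_i$, $1\le i\le m$, that encode
$$\operatorname{sgn}\big(\tilde f-(\ell_{i-1}+\ell_i)/2\big)$$
with accuracy $\eta$ whenever the argument has magnitude at least $1/m$.

Put $\alpha'=\kappa^{\lceil\log_2m\rceil}$, and choose $n=O(\log m)$ with $H^n(\alpha'\beta)\ge\beta/2$. Define increasing numbers $u_i\in[-\alpha'\beta,\alpha'\beta]$ by $H^n(u_i)=\beta\ell_i/2$. Oddness gives $u_0=-u_m$. The weights $(u_i-u_{i-1})/(2\alpha'\beta)$ sum to at most one, so Equation 13 produces the signal
$$u=\frac12\sum_{i=1}^m(u_i-u_{i-1})\sigma_i.$$

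Suppose that $\tilde f\in[\ell_{j-1},\ell_j]$. Then $\sigma_i$ is within $\eta$ of $1$ for $i<j$ and within $\eta$ of $-1$ for $i>j$, while $|\sigma_j|\le1$. The sum telescopes, so $u$ is within $\eta\beta$ of $[u_{j-1},u_j]$.

Choose $\eta=\epsilon/\operatorname{Lip}(H)^n=\epsilon^{O(1)}$. Then
$$|(2/\beta)H^n(u)-\tilde f|\le2/m+2\epsilon\le4\epsilon.$$
This stage multiplies the size by $(1/\alpha\epsilon)^{O(1)}$. Combining with Equation 15 and replacing $\epsilon$ by $\epsilon/9$ proves Theorem 2, with $\Lambda_*=2/\beta$. $\square$

## C THE EXPONENTIAL LOWER BOUND

We prove Theorem 3. Fix $\kappa<\kappa'<\kappa_c$, so that $\Gamma'=\Gamma(\kappa')$ is finite.

### C.1 An invariant set with slack

Let $K$ be the convex hull of all root pairs $(R(0),R'(0))$ of $\kappa'$-noisy open trees, together with $\mathbb B\times\{0\}$. On $K$ we have $|y|\le1$ and $|v|\le\Gamma'$.

The set $K$ is preserved by Equation 10 with contraction $\kappa'$. It suffices to check this on the generating points. Joining open trees under a rule gives an open tree, and fixing an input to a constant state gives another rule in the same class.

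Single ports show that $(0,v)\in K$ for $|v|\le\kappa'/2$. Take convex combinations with weights $\kappa/\kappa'$ and $1-\kappa/\kappa'$. It follows that whenever a $\kappa$-noisy vertex has children in $K$, its output pair $(y,v)$ satisfies
$$(y,v+e)\in K\qquad\text{for all }|e|\le c:=(\kappa'-\kappa)/2.\tag{16}$$

### C.2 A complex neighborhood independent of size

Extend every rule polynomially to complex vectors. We claim that there is $\eta>0$, independent of the network, with the following property. If every leaf vector in $\mathbb B$ is perturbed by a complex vector of norm at most $\eta^2$, then the root vector has norm at most $2$.

We show by induction that an internal vertex with unperturbed vector $y$ has perturbed vector
$$y+\eta(v+iv'),\qquad(y,v),(y,v')\in K.\tag{17}$$
A leaf has this form with $v=v'=0$, up to an error of norm at most $\eta^2$.

At an internal vertex, expand the rule around the unperturbed children. The real and imaginary terms of order $\eta$ are given by Equation 10. For $\eta\le1$, the remaining terms have norm at most $C\eta^2$. Here $C$ depends only on $r$ and $\Gamma'$, because the multiaffine maps $\mathbb B^r\to\mathbb B$ form a bounded subset of a finite-dimensional space.

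Take $\eta=\min\{1,c/C,1/(2\Gamma')\}$. Equation 16 absorbs the real and imaginary parts of the remainder into $v$ and $v'$, which proves Equation 17. The root therefore has norm at most $1+2\eta\Gamma'\le2$. A network consisting of a single leaf satisfies the claim trivially.

### C.3 One contraction per coordinate

Fix two values $x_j^+,x_j^-$ for each $j\in J$. Replace every leaf $y(x_j)$ with $j\in J$ by
$$\frac{1+\lambda_j}2\,y(x_j^+)+\frac{1-\lambda_j}2\,y(x_j^-).$$
The root Z component becomes a polynomial in $(\lambda_j)_{j\in J}$. By Appendix C.2, it is bounded by $2$ on $\Omega^J$, where
$$\Omega=\{\lambda\in\mathbb C:\operatorname{dist}(\lambda,[-1,1])<\eta^2\}.$$

Define
$$\gamma=\sup\{|\psi(1)-\psi(-1)|/2:\ \psi\text{ holomorphic on }\Omega,\ |\psi|\le1\}.$$
Montel's theorem shows that the supremum is attained. If it were one, the maximizer would have modulus one at an interior point and would be constant, a contradiction. Hence $0<\gamma<1$.

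Applying this bound to one variable at a time gives
$$|D|\le2\gamma^{|J|},\qquad D:=2^{-|J|}\sum_{\sigma\in\{\pm1\}^J}\Big(\prod_{j\in J}\sigma_j\Big)z_{\mathcal N}(x^\sigma),\tag{18}$$
where $x^\sigma$ has coordinates $x_j^{\sigma_j}$ for $j\in J$.

Now draw all the $x_j^\pm$ independently from the distributions of the $x_j$. Since each $h_j$ has mean zero,
$$\mathbb E\Big[D\prod_{j\in J}\big(h_j(x_j^+)-h_j(x_j^-)\big)\Big]=\mathbb E\Big[z_{\mathcal N}(x)\prod_{j\in J}h_j(x_j)\Big].$$
The inequality $|u-u'|\le1-uu'$ on $[-1,1]^2$ gives $\mathbb E|h_j(x_j^+)-h_j(x_j^-)|\le1$. Together with Equation 18, this proves Equation 5.

### C.4 The two targets

For the product, take $t$ uniform on $\{\pm1\}^d$. Uniform error at most $1/2$ implies
$$\frac12\le\Lambda\,\mathbb E\Big[z_{\mathcal N}\prod_jt_j\Big]\le2\Lambda\gamma^d.$$

For $F_d$, write $\mathsf N(u,v)=\frac{1+u}2+\frac{1-u}2v$, and expand Equation 2 over the sets $J$ of pairs that use the second term. The coefficient of $\prod_{j\in J}\phi_d(x_{2j})$ is a nonnegative function of the odd coordinates, with mean $2^{-d/2}$. Conditioning on those coordinates and applying Equation 5 gives
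$$|\langle z_{\mathcal N},F_d\rangle|\le2\sum_J2^{-d/2}\gamma^{|J|}=2\Big(\frac{1+\gamma}2\Big)^{d/2}.$$
If $\|F_d-\Lambda z_{\mathcal N}\|_2\le1/2$, then
$$\Lambda\langle z_{\mathcal N},F_d\rangle\ge\|F_d\|_2\Big(\|F_d\|_2-\frac12\Big)\ge\frac{3-\sqrt3}4>\frac27.$$
These estimates give Equation 6 and complete the proof of Theorem 3. $\square$
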